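\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}

\title{Quadratic Convergence of Gradient Descent and SGD\\ with a Scalar Adaptive Step Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On general problems, step size schedules for gradient descent and stochastic gradient descent (SGD) come with sub-linear or linear guarantees. Radhakrishnan, Belkin and Uhler asked whether adaptive step sizes can give a higher order of convergence, and obtained a quadratic rate for matrix inversion with a matrix-valued step size. We show that neither special structure nor a matrix is needed. On every smooth Polyak--\L{}ojasiewicz function of $d$ variables with Lipschitz Hessian, a scalar schedule that reads \emph{only the loss values} makes plain gradient descent converge globally and eventually square its error every $6d$ steps. The best order that a scalar rule can guarantee from values, gradients and Hessians is exactly $2^{1/d}$, and a history-free rule attains it. SGD can do better. When the gradient noise at the solution is non-degenerate, non-negative scalar step sizes locally square the error every two epochs, in every dimension. We prove a similar result for interpolating least squares, and show that sampling $n$ examples with replacement costs an unavoidable factor of order $\log n$.
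\end{abstract}

\section{Introduction}

The step size is the one quantity that gradient descent leaves to its user, and much work has gone into how far a good choice can speed the method up. For general objectives, this work improves the exponent of a sub-linear rate or the factor of a linear one. Radhakrishnan, Belkin and Uhler \cite{RBU} posed the problem of whether adaptive step sizes can raise the \emph{order} of convergence. They showed that the matrix step size $W^TW$ gives local quadratic convergence when gradient descent or SGD is used to invert a matrix. Their argument uses a special feature of that problem: the inverse Hessian is a polynomial in the solution.

We answer their question for general objectives and for the unmodified methods
\[
w^{(t+1)}=w^{(t)}-\gamma^{(t)}\nabla f(w^{(t)})
\qquad\text{and}\qquad
w^{(t+1)}=w^{(t)}-\gamma^{(t)}\nabla f_{i_t}(w^{(t)}),
\]
where $\gamma^{(t)}$ is a real number. The updates contain no momentum, pre-conditioner or variance-reduction term. The following example shows where the information for a good step size can come from.

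\begin{example}[Reading the Loss Curve]
Let $f$ be a smooth function of one variable with minimizer $w^*$ and unknown curvature $\lambda=f''(w^*)\in(0,1]$. Start at $w^{(0)}=w^*+u$ and take two steps of size $1/2$. With $z=(1-\lambda/2)^2$, the loss drops by
\[
\Delta_t=f(w^{(t)})-f(w^{(t+1)})=\tfrac{\lambda}{2}u^2(1-z)z^t+O(|u|^3),\qquad t=0,1.
\]
Hence $\Delta_1/\Delta_0=z+O(|u|)$. A third step of size
\[
\gamma^{(2)}=\frac{1}{2-2\sqrt{\Delta_1/\Delta_0}}=\frac1\lambda+O(|u|)
\]
gives $w^{(3)}-w^*=O(u^2)$, and this step size was computed from three loss values.
\end{example}

In higher dimensions the loss curve is a perturbed mixture of exponentials. Its rates may nearly coincide and its weights may be tiny, so the curvatures cannot be recovered accurately. Even so, the curve determines step sizes that remove nearly all of the error.

Section \ref{sec:related} reviews earlier work. Section \ref{sec:gd} gives step size rules for gradient descent, including one that uses only loss values. Section \ref{sec:sgd} treats SGD. Section \ref{sec:opt} proves lower bounds, which identify the optimal order for gradient descent and the cost of sampling with replacement. Section \ref{sec:disc} discusses limitations. All proofs are in the appendices.

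\section{Related Work}\label{sec:related}

On a quadratic, gradient descent applies a polynomial in the Hessian to the error. This underlies Young's Chebyshev schedule \cite{Young}, and the classical fact that the reciprocal eigenvalues, used as step sizes, give finite termination. Barzilai and Borwein \cite{BB} proved super-linear convergence of their rule on two-dimensional quadratics. For variants in higher dimensions, \cite{DF,DHSZ} give numerical evidence and asymptotic arguments. Fletcher's limited memory steepest descent \cite{Fletcher} is the method closest to ours. It uses reciprocal Ritz values, computed from stored gradients, as step sizes. On quadratics it converges linearly, and it terminates when its memory is long enough \cite{CG}. For general strongly convex functions, the silver schedule \cite{AP} improves the dependence of the linear rate on the condition number. We know of no earlier scalar rule with a proven order above one on general objectives in every dimension.

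Higher orders are well known when the search direction may change. Restarted conjugate gradient is quadratic every $d$ steps \cite{Cohen}, and Brent \cite{Brent} analyzes the orders of secant and finite-difference Newton methods. Learned matrix step sizes \cite{GCYU} and incremental Newton and quasi-Newton methods \cite{RK,IQN} converge super-linearly. For SGD itself, adaptive scalar rules such as the stochastic Polyak step size converge linearly under interpolation \cite{SPS}. Without interpolation, reshuffled SGD with a constant step size has polynomial lower bounds on its error \cite{SS}.

Limits on the order of root-finding methods go back to \cite{BWW}, and Colbrook \cite{Colbrook} recently proved the Kung--Traub conjecture for methods without memory. Those results constrain the information available to a method, while our Theorem \ref{thm:lowgd} also constrains how it moves. The linear lower bounds for first order methods \cite{NY,DEM} let the dimension grow with the accuracy, so they do not conflict with our results.

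We borrow several tools. Recovering nodes from moments is the idea of Prony's method and of Gaussian quadrature \cite{GW}. A pass over the data at a frozen point appears in SVRG \cite{JZ}, and Carath\'eodory reduction of gradients appears in \cite{COA}. Hiding a minimizer at successively finer scales is a standard way to prove $\log\log(1/\epsilon)$ lower bounds; see \cite{NY,ASS} for such bounds.

\section{Gradient Descent with Scalar Adaptive Step Size}\label{sec:gd}

A \emph{rule} chooses $\gamma^{(t)}$ as a measurable function of the iterates so far, the values, gradients and Hessians at those iterates, and independent randomness. Let $\varepsilon_t$ be the distance from $w^{(t)}$ to the set of minimizers. The \emph{order} is at least $p$ if $\liminf_t(\log_+(1/\varepsilon_t))^{1/t}\ge p$, and at most $p$ if the corresponding $\limsup$ is at most $p$. A linear rate has order $1$. Squaring the error every $s$ steps gives order $2^{1/s}$.

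For $\kappa\ge2$ and $m\ge1$, let $\F(\kappa,m)$ be the class of $C^2$ functions $f:\R^d\to\R$ that attain their minimum $f^*$ and satisfy the following conditions.
\begin{enumerate}
\item The gradient and the Hessian are $1$-Lipschitz.
\item The Polyak--\L{}ojasiewicz (PL) inequality $\frac12\|\nabla f\|^2\ge\kappa^{-1}(f-f^*)$ holds.
\item At each minimizer, the Hessian has at most $m$ distinct non-zero eigenvalues.
\end{enumerate}
General Lipschitz constants $L$ and $M$ reduce to the first condition by passing to $(M^2/L^3)f(Lw/M)$. The third condition always holds with $m=d$. For a least squares model that interpolates $n$ scalar labels it holds with $m=n$, however many parameters there are. Convexity is not assumed. Throughout we write
\[
B=2\kappa,\qquad E_t=f(w^{(t)})-f^*,\qquad
s_t=\frac1\pi\int_0^\pi\Big(\frac{3+\cos\omega}{8}\Big)^t d\omega .
\]
Our schedule repeats the following \emph{cycle} of $3m$ steps, with time counted from the start of the cycle.
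\begin{enumerate}
\item Take $2m$ steps of size $1/2$ and record $\Delta_t=f(w^{(t)})-f(w^{(t+1)})$ for $0\le t<2m$. If $\Delta_0=0$, stop, since a minimizer has been reached.
\item Put $\tau=B^{20m}\Delta_0^{3/2}$ and $y_t=\Delta_t+\tau s_t$. Form the Hankel matrices $A_0=(y_{j+k})$ and $A_1=(y_{j+k+1})$, where $0\le j,k<m$. Let $\theta_1,\dots,\theta_m$ be the eigenvalues of $A_0^{-1}A_1$.
\item Take $m$ steps, of sizes $1/(2-2\sqrt{\theta_j})$ for $j=1,\dots,m$.
\end{enumerate}

\begin{theorem}\label{thm:loss}
Let $f\in\F(\kappa,m)$. From every starting point the cycle is well defined, its step sizes lie in $[1/2,\kappa]$, and
\[
E_{3m}\le B^{24m}E_0^{3/2}.
\]
Suppose that step size $1/2$ is used until one step lowers the loss by at most $B^{-48m-2}$, and that cycles are used from then on. Then gradient descent converges from every starting point with order at least $(3/2)^{1/(3m)}$. For $0<\epsilon\le1/4$ it reaches $f-f^*\le\epsilon$ within
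\[
O\big(\kappa\log(2+E_0)+\kappa m\log\kappa+m\log\log(1/\epsilon)\big)
\]
steps, where the implied constant is absolute.
\end{theorem}

The proof is in Appendix \ref{app:loss}. Since $(3/2)^2>2$, the rate is at least quadratic over every two cycles.

\medskip\noindent\textbf{Intuition for the Learning Rate.}
Up to an error of order $\Delta_0^{3/2}$, the decrements $\Delta_t$ are the moments of a positive measure with one atom for each eigenvalue of the Hessian. The term $\tau s_t$ adds a small background measure that outweighs the error and restores positivity. The $\theta_j$ are then Gaussian quadrature nodes, and the monic polynomial with these roots has the least possible mean square. The remaining loss is bounded by that mean square, so we need no eigenvalue gaps and no condition on the starting point.

\medskip\noindent\textbf{Remarks.}
The schedule records $2m$ numbers per cycle. It never inspects a gradient or a parameter, and it does not know $f^*$. The dimension $d$ does not enter the bound. For comparison, the standard guarantee under the PL inequality is $O(\kappa\log(E_0/\epsilon))$ steps \cite{KNS}.

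\medskip\noindent\textbf{Using More Information.}
If the rule may read the gradients, a variant of Fletcher's method squares the error in fewer steps (proof in Appendix \ref{app:grad}).

\begin{prop}\label{prop:grad}
There is a rule that uses only gradients, has step sizes in $[1/2,\kappa]$, and satisfies $E_{2m}\le C(\kappa,m)E_0^2$ for every $f\in\F(\kappa,m)$.
\end{prop}

If the rule may read the current Hessian, it can be history-free, as the rule of \cite{RBU} is. Choose an orthonormal eigenbasis of $\nabla^2f(w^{(t)})$, and let $v_t$ be a basis vector that maximizes $|\langle v_t,\nabla f(w^{(t)})\rangle|$. The \emph{dominant eigenvalue rule} takes $\gamma^{(t)}$ to be the reciprocal of the eigenvalue of $v_t$. For $d=1$ this is Newton's method.

\begin{theorem}\label{thm:free}
Let $f\in\F(\kappa,d)$ be $\kappa^{-1}$-strongly convex with minimizer $w^*$. The dominant eigenvalue rule satisfies
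\[
\|w^{(t+d)}-w^*\|\le C(\kappa,d)\,\|w^{(t)}-w^*\|^2\qquad\text{for all }t.
\]
In particular, it converges locally with order at least $2^{1/d}$.
\end{theorem}

The proof is in Appendix \ref{app:free}. Section \ref{sec:opt} shows that no rule guarantees a higher order.

\section{SGD with Scalar Adaptive Step Size}\label{sec:sgd}

Now let $f=\frac1n\sum_{i=1}^nf_i$. At time $t$ the rule observes only the sampled function $f_{i_t}$, at the point $w^{(t)}$. Split the index sequence $i_0,i_1,\dots$ into consecutive \emph{sweeps}, each of which is the shortest block that contains every index. We assume that there are infinitely many. Under cyclic sampling or random reshuffling, a sweep is an epoch. Under uniform sampling with replacement, its mean length is $nh_n$, where $h_n=1+\frac12+\dots+\frac1n$. The \emph{order per epoch} is the $n$th power of the order.

We first consider problems without interpolation. Let $\Sigma(w)=\frac1n\sum_i\nabla f_i(w)\nabla f_i(w)^T$. At a critical point of $f$, this is the covariance of the gradient noise.

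\begin{theorem}\label{thm:sgd}
Suppose that each $f_i$ has a Lipschitz Hessian near $w^*$, that $\nabla f(w^*)=0$, and that $\nabla^2f(w^*)$ and $\Sigma(w^*)$ are positive definite. For every starting point close enough to $w^*$, each of the following is achieved by SGD with non-negative scalar step sizes, chosen without knowledge of future indices.
\begin{enumerate}
\item[(a)] For every index sequence, $\|w-w^*\|$ is squared, up to a constant factor, every two sweeps.
\item[(b)] With a rule that uses only gradients, the same holds every $2d+2$ sweeps.
\item[(c)] Under uniform sampling with replacement, the order per epoch is almost surely at least $2^{1/(h_n+h_d)}$.
\end{enumerate}
\end{theorem}

For example, the hypotheses hold for logistic regression whenever the features span $\R^d$ and a minimizer exists. The proof (Appendix \ref{app:sgd}) rests on the following proposition. It shows that a step size that is an affine function of the example's gradient can produce any small displacement.

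\begin{prop}\label{prop:steer}
Under the hypotheses of Theorem \ref{thm:sgd}, let $w$ be close to $w^*$ and let $p\in\R^d$ be small. Put $g_i=\nabla f_i(w)$, $x=\Sigma(w)^{-1}p$ and
\[
\alpha_i=\frac1n\Big(\langle g_i,x\rangle+\max_j|\langle g_j,x\rangle|\Big)\ge0 .
\]
Run one sweep from $w$, with step size $\alpha_i$ at the first appearance of $i$ and $0$ at later appearances. The sweep ends at
$w-p+O(\|p\|^2+\|p\|\,\|w-w^*\|)$, uniformly in the order of the indices.
\end{prop}

\noindent\textbf{Remarks.}
Gradient noise is usually the obstacle to fast convergence of SGD. Here it is what removes the dependence on dimension. In one epoch, gradient descent can move in one direction, whereas SGD can move in $n$ directions that positively span the space.

\medskip\noindent\textbf{Interpolation.}
For an over-parameterized model that fits its data, $\Sigma(w^*)=0$ and Theorem \ref{thm:sgd} does not apply. A different rule covers least squares with a non-singular tangent kernel (proof in Appendix \ref{app:interp}).

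\begin{theorem}\label{thm:interp}
Let $f_i=\frac12\phi_i^2$, where $\phi:\R^d\to\R^n$ has a Lipschitz Jacobian near $w^*$, $\phi(w^*)=0$, and the Jacobian at $w^*$ has rank $n$. Suppose that the rule observes $\phi_{i_t}$ and $\nabla\phi_{i_t}$ at $w^{(t)}$, and knows the order of the indices in the next sweep. For every $\delta>0$ there are a constant $C$ and a neighborhood $U$ of $w^*$ with the following property. From every $w^{(0)}\in U$ with $\min_i|\phi_i(w^{(0)})|\ge\delta\|\phi(w^{(0)})\|$, SGD with step sizes in $[0,C]$ converges to a zero of $\phi$, and each round of three sweeps replaces $\|\phi\|$ by at most $C\|\phi\|^2$.
\end{theorem}

As $\delta\to0$, the condition on $w^{(0)}$ admits almost every direction of approach to $w^*$. Under random reshuffling, knowing the next sweep means drawing each permutation one epoch early.

\section{What is the Optimal Order of Convergence?}\label{sec:opt}

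Could a more elaborate rule, perhaps with negative or very long steps, square the error of gradient descent in fewer than $d$ steps on average? The next theorem shows that it cannot. Both theorems of this section are proved in Appendix \ref{app:low}.

\begin{theorem}\label{thm:lowgd}
For all $d\ge1$ and $\kappa\ge2$ there is a distribution on $\kappa^{-1}$-strongly convex $C^3$ functions in $\F(\kappa,d)$ with the following property. For every starting point and every rule, with arbitrary real step sizes, gradient descent almost surely satisfies
\[
\|w^{(t)}-w^*\|\ge\exp\big(-2^{\,t/d+2\sqrt t}\big)\qquad\text{for all large }t.
\]
\end{theorem}

By Fubini's theorem, each rule obeys this bound on a fixed function. Together with Theorem \ref{thm:free}, this shows that \emph{the optimal order of gradient descent with adaptive scalar step size is exactly $2^{1/d}$} on strongly convex functions with Lipschitz gradient and Hessian. The loss curve alone achieves the optimal number of steps, $\Theta(d\log\log(1/\epsilon))$ as $\epsilon\to0$.

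For finite sums we prove a bound for every algorithm, whether or not it has the form of SGD. Let $N(t)$ be the number of sweeps completed within the first $t$ indices.

\begin{theorem}\label{thm:lowsgd}
For all $n>d\ge1$ there is a distribution on finite sums with strongly convex components, all satisfying the hypotheses of Theorem \ref{thm:sgd}, with the following property. Let the index sequence be independent of the sum. Consider any algorithm that at time $t$ chooses an arbitrary point $w^{(t)}$ and then observes the value, gradient and Hessian of $f_{i_t}$ there. The algorithm may know the whole index sequence. Almost surely,
\[
\|w^{(t)}-w^*\|\ge\exp\big(-2^{\,N(t)+2\sqrt t}\big)\qquad\text{for all large }t.
\]
\end{theorem}

With replacement, $N(t)/t\to1/(nh_n)$ almost surely. We obtain the following orders per epoch, where the SGD rows refer to Theorem \ref{thm:sgd}(a) and (c).

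\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lcc}
\hline
Method & Attained & Cannot be exceeded\\
\hline
Gradient descent, rule reads loss values & $(3/2)^{1/(3d)}$ & $2^{1/d}$\\
Gradient descent, rule reads gradients & $2^{1/(2d)}$ & $2^{1/d}$\\
Gradient descent, rule also reads Hessians & $2^{1/d}$ & $2^{1/d}$\\
SGD, cyclic or reshuffled & $2^{1/2}$ & $2$\\
SGD, with replacement & $2^{1/(h_n+h_d)}$ & $2^{1/h_n}$\\
\hline
\end{tabular}
\end{center}

\noindent\textbf{Remarks.}
For their method, the authors of \cite{RBU} could guarantee only a linear rate under sampling with replacement. In our setting the rate with replacement is still doubly exponential, but each squaring takes $\Theta(\log n)$ epochs instead of $\Theta(1)$. For fixed $d$ the optimal number is $(1+o(1))\log n$ as $n\to\infty$, and scalar step sizes attain it.

\section{Discussion}\label{sec:disc}

We showed that a scalar step size can raise the order of convergence of gradient descent and SGD on general problems. For gradient descent we found the optimal order, and showed that the loss curve suffices to come within a constant factor of the optimal number of steps.

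These results describe what step sizes can achieve in exact arithmetic, and we report no experiments. Several of our constants grow exponentially with $m$ or $n$, or faster with $d$. Our SGD rules are local. They also store a table of gradients, solve linear systems, and set the step size to zero while they gather information.

Three questions remain open. We do not know the exact optimal order for rules that see only values or gradients, or for reshuffled SGD. Our lower bounds use $C^3$ functions, and analytic objectives may allow higher orders. Finally, our SGD results do not cover all problems in which $\Sigma(w^*)$ is singular.

\appendix

\section{Proof of Theorem \ref{thm:loss}}\label{app:loss}

Let $w^*$ be a minimizer nearest to $w^{(0)}$, and put
\[
H=\nabla^2f(w^*),\quad u^{(t)}=w^{(t)}-w^*,\quad r=\|u^{(0)}\|,\quad
\tilde u^{(t)}=\prod_{s<t}(I-\gamma^{(s)}H)\,u^{(0)},\quad
\tilde E_t=\tfrac12\langle\tilde u^{(t)},H\tilde u^{(t)}\rangle .
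\]
Recall that $B=2\kappa\ge4$.

\begin{lemma}\label{lem:lin}
We have $r^2\le BE_0$, and the non-zero eigenvalues of $H$ lie in $[1/\kappa,1]$. If the step sizes before time $t$ lie in $[0,\kappa]$, then
\[
\|u^{(t)}\|,\ \|\tilde u^{(t)}\|\le B^tr,\qquad
\|u^{(t)}-\tilde u^{(t)}\|\le B^{2t}r^2,\qquad
|E_t-\tilde E_t|\le2B^{3t}r^3 .
\]
\end{lemma}

\begin{proof}
The first claim is the quadratic growth property \cite{KNS}. Along the gradient flow, the PL inequality gives $\frac{d}{ds}\sqrt{f-f^*}\le-\|\nabla f\|/\sqrt{2\kappa}$. So the flow from $w^{(0)}$ has length at most $\sqrt{2\kappa E_0}$, and its limit is a minimizer.

We have $0\preceq H\preceq I$. If $v$ is a unit eigenvector with eigenvalue $\lambda$, the PL inequality at $w^*+sv$ gives $\lambda^2\ge\lambda/\kappa$ as $s\to0$. This proves the second claim.

The bounds on $\|u^{(t)}\|$ and $\|\tilde u^{(t)}\|$ follow from $\|\nabla f(w^{(s)})\|\le\|u^{(s)}\|$ and $1+\kappa\le B$. Since $\|\nabla f(w^{(s)})-Hu^{(s)}\|\le\frac12\|u^{(s)}\|^2$, we get
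\[
\|u^{(t)}-\tilde u^{(t)}\|\le\sum_{s<t}B^{t-1-s}\cdot\tfrac\kappa2B^{2s}r^2\le B^{2t}r^2 .
\]
Finally, $|E_t-\tilde E_t|\le\frac16\|u^{(t)}\|^3+\frac12\|u^{(t)}-\tilde u^{(t)}\|\,\|u^{(t)}+\tilde u^{(t)}\|\le2B^{3t}r^3$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
\emph{Step 1: the decrements are approximate moments.}
A step of size $1/2$ lowers the loss by at least $\frac38\|\nabla f\|^2$. With the PL inequality this gives
\begin{equation}\label{eq:dec}
E_0/B\le\Delta_0\le E_0 .
\end{equation}
We may assume $\Delta_0>0$. Then $r\le B\Delta_0^{1/2}$. Put $\eta=B^{13m}\Delta_0^{3/2}$. As long as the step sizes lie in $[0,\kappa]$, Lemma \ref{lem:lin} gives
\begin{equation}\label{eq:err}
|E_t-\tilde E_t|\le2B^{9m+3}\Delta_0^{3/2}\le\eta/2\qquad(t\le3m).
\end{equation}
Let $\lambda_i$ be the distinct non-zero eigenvalues of $H$, with eigenprojections $\Pi_i$. Put
\[
a_i=\tfrac12\lambda_i\|\Pi_iu^{(0)}\|^2,\qquad z_i=(1-\lambda_i/2)^2,\qquad\zeta=(1-1/B)^2 .
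\]
Then $z_i\in Z:=[1/4,\zeta]$ and $1-z_i\ge1/B$. For $t\le2m$ we have $\tilde E_t=\sum_ia_iz_i^t$. Let $\nu$ be the measure with mass $a_i(1-z_i)$ at $z_i$. By \eqref{eq:err},
\begin{equation}\label{eq:mom}
\Big|\Delta_t-\int z^t\,d\nu\Big|\le\eta\qquad(0\le t<2m).
\end{equation}

\emph{Step 2: the added term restores positivity.}
Let $\sigma$ be the law of $(3+\cos\omega)/8$ for $\omega$ uniform on $[0,\pi]$. Its moments are the $s_t$, and its support is $[1/4,1/2]\subset Z$. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients.

If $\deg p\le2m$, expand $p(z)=\sum_{k\le2m}c_kT_k(8z-3)$ in Chebyshev polynomials. Orthogonality gives $|c_k|\le2\int|p|\,d\sigma$. The recurrence $T_{k+1}(x)=2xT_k(x)-T_{k-1}(x)$ gives $\|T_k(8z-3)\|_1\le23^k$. Hence
\begin{equation}\label{eq:coef}
\|p\|_1\le3\cdot23^{2m}\int|p|\,d\sigma\le B^{6m}\int|p|\,d\sigma .
\end{equation}
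Define a linear functional $\Lambda$ on polynomials of degree at most $2m$ by
\[
\Lambda(z^t)=y_t\quad(t<2m),\qquad\Lambda(z^{2m})=\int z^{2m}d\nu+\tau s_{2m}.
\]
Note that $\eta B^{6m}\le\tau/4$. By \eqref{eq:mom} and \eqref{eq:coef}, every $p$ of degree at most $2m$ that is non-negative on $Z$ satisfies
\begin{equation}\label{eq:pos}
\int p\,d\nu+\tfrac34\tau\int p\,d\sigma\ \le\ \Lambda(p)\ \le\ \int p\,d\nu+\tfrac54\tau\int p\,d\sigma .
\end{equation}
Apply the left inequality to $p^2$, $(z-\frac14)p^2$ and $(\zeta-z)p^2$, for non-zero $p$ of degree less than $m$. It shows that $A_0\succ0$ and $\frac14A_0\prec A_1\prec\zeta A_0$. So the $\theta_j$ are real and lie in $Z$. The step sizes $\gamma_j=1/(2-2\sqrt{\theta_j})$ therefore lie in $[1,\kappa]$, and \eqref{eq:err} holds for the whole cycle.

\emph{Step 3: the polynomial with roots $\theta_j$ is small.}
Since $A_0$ is invertible, there is a unique monic $q$ of degree $m$ with $\Lambda(qp)=0$ whenever $\deg p<m$. In the basis $1,z,\dots,z^{m-1}$, multiplication by $z$ modulo $q$ has matrix $A_0^{-1}A_1$. This is the companion matrix of $q$, so $q(z)=\prod_j(z-\theta_j)$.

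There are at most $m$ points $z_i$. Let $\chi$ be a monic polynomial of degree $m$ whose roots lie in $Z$ and include all of them. Then $|\chi|\le1$ on $Z$ and $\int\chi^2d\nu=0$. As $\deg(\chi-q)<m$, we have $\Lambda(\chi^2)=\Lambda(q^2)+\Lambda((\chi-q)^2)\ge\Lambda(q^2)$. By \eqref{eq:pos},
\[
\int q^2d\nu\le\Lambda(q^2)\le\Lambda(\chi^2)\le\tfrac54\tau .
\]

\emph{Step 4: the loss after the cycle.}
Since $\lambda_i=2-2\sqrt{z_i}$ and $\sqrt{z_i}+\sqrt{\theta_j}\ge1$,
\[
|1-\gamma_j\lambda_i|=2\gamma_j\big|\sqrt{z_i}-\sqrt{\theta_j}\big|\le B|z_i-\theta_j| .
\]
Therefore
\[
\tilde E_{3m}=\sum_ia_iz_i^{2m}\prod_j(1-\gamma_j\lambda_i)^2\le B^{2m}\sum_ia_iq(z_i)^2\le B^{2m+1}\int q^2d\nu .
\]
With \eqref{eq:err} and \eqref{eq:dec}, this gives
$E_{3m}\le\big(\frac54B^{22m+1}+B^{13m}\big)\Delta_0^{3/2}\le B^{24m}E_0^{3/2}$.

\emph{Step 5: global convergence.}
By \eqref{eq:dec}, each step of size $1/2$ multiplies $f-f^*$ by at most $1-1/B$, and the decrement never exceeds $f-f^*$. So the initial phase lasts $O(\kappa\log(2+E_0)+\kappa m\log\kappa)$ steps. At its end, \eqref{eq:dec} shows that $X=B^{48m}(f-f^*)$ is at most $1/B\le1/4$.

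By Step 4, each cycle replaces $X$ by at most $X^{3/2}$. After $k$ cycles we thus have $f-f^*\le4^{-(3/2)^k}$, which gives the step count. By Lemma \ref{lem:lin}, the distance to the minimizers during a cycle is at most $B^{3m+1/2}$ times the square root of $f-f^*$ at its start. This gives the stated order, and shows that the iterates converge.
\end{proof}

\section{Proof of Proposition \ref{prop:grad}}\label{app:grad}

\begin{proof}
We use the notation of Appendix \ref{app:loss}. Implied constants depend only on $\kappa$ and $m$. Write $g_t=\nabla f(w^{(t)})$ and take $m$ steps of size $1/2$. For $\gamma\in[1,\kappa]^m$, expand
\[
p_\gamma(x)=\prod_{j=1}^m(1-\gamma_jx)=\sum_{t=0}^mc_t(\gamma)(1-x/2)^t .
\]
Choose the lexicographically first $\gamma$ that minimizes $\|\sum_{t\le m}c_t(\gamma)g_t\|$, and take the steps $\gamma_1,\dots,\gamma_m$.

By Lemma \ref{lem:lin}, $g_t=H\tilde u^{(t)}+O(r^2)$ for $t\le2m$. The $c_t(\gamma)$ are bounded, so uniformly in $\gamma$,
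\[
\sum_{t\le m}c_t(\gamma)g_t=Hp_\gamma(H)u^{(0)}+O(r^2).
\]
The main term vanishes if $\gamma$ contains every $1/\lambda_i$. Hence it is $O(r^2)$ for the chosen $\gamma$. It follows that $g_{2m}=(I-H/2)^mHp_\gamma(H)u^{(0)}+O(r^2)=O(r^2)$. By the PL inequality, $E_{2m}=O(r^4)=O(E_0^2)$.
\end{proof}

\section{Proof of Theorem \ref{thm:free}}\label{app:free}

\begin{proof}
It suffices to treat the first $d$ steps. Write $r=\|w^{(0)}-w^*\|$ and $g_t=\nabla f(w^{(t)})$. We may assume that $g_0,\dots,g_d$ are non-zero. Constants depend only on $\kappa$ and $d$.

The step sizes lie in $[1,\kappa]$, so $\|g_t\|\le\|w^{(t)}-w^*\|\le B^dr$ for $t\le d$. Since the Hessian is Lipschitz, for $s\le t<d$ we have
\[
g_{t+1}=\big(I-\gamma^{(t)}\nabla^2f(w^{(s)})\big)g_t+O(r^2).
\]
Taking the inner product with $v_s$ gives
\[
\langle v_s,g_{t+1}\rangle=\big(1-\gamma^{(t)}/\gamma^{(s)}\big)\langle v_s,g_t\rangle+O(r^2).
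\]
The factor in parentheses is zero for $t=s$ and is bounded for $t>s$. Hence $|\langle v_s,g_t\rangle|\le C_1r^2$ whenever $s<t\le d$.

Consider the $(d+1)\times(d+1)$ matrix $G_{st}=\langle v_s,g_t\rangle/\|g_t\|$, where $0\le s,t\le d$. It has rank at most $d$, so its determinant is zero. Its entries are at most $1$ in absolute value. By the choice of $v_t$, we have $|G_{tt}|\ge d^{-1/2}$. In the expansion of the determinant, every term except the diagonal one contains an entry with $s<t$. Therefore
\[
d^{-(d+1)/2}\le(d+1)!\;\frac{C_1r^2}{\min_{t\le d}\|g_t\|}.
\]
So $\|g_t\|=O(r^2)$ for some $t\le d$. For that $t$, strong convexity gives
$\|w^{(d)}-w^*\|\le B^d\|w^{(t)}-w^*\|\le\kappa B^d\|g_t\|=O(r^2)$.
\end{proof}

\section{Proofs of Proposition \ref{prop:steer} and Theorem \ref{thm:sgd}}\label{app:sgd}

Implied constants in this appendix depend only on the functions $f_i$.

\begin{proof}[Proof of Proposition \ref{prop:steer}]
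Near $w^*$, the gradients and $\Sigma(w)^{-1}$ are bounded. Hence
\begin{equation}\label{eq:steer}
\sum_i\alpha_i=O(\|p\|),\qquad
\sum_i\alpha_ig_i=\Sigma(w)x+\max_j|\langle g_j,x\rangle|\,\nabla f(w)=p+O(\|p\|\,\|w-w^*\|).
\end{equation}
By the first bound and induction over the sweep, all iterates stay within $O(\|p\|)$ of $w$. The gradient used for example $i$ is therefore $g_i+O(\|p\|)$. So the total displacement is $-\sum_i\alpha_ig_i+O(\|p\|^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sgd}]
Each rule works in rounds. Let $w$ be the iterate at the start of a round and let $r=\|w-w^*\|$. We show that the error is $O(r)$ during the round and $O(r^2)$ at its end. For a small enough initial error, the claims then follow by induction. To \emph{observe} means to use step size $0$ until every index has appeared.

(a) Observe at $w$ and compute $p=\nabla^2f(w)^{-1}\nabla f(w)=w-w^*+O(r^2)$. By Proposition \ref{prop:steer}, one more sweep ends at $w^*+O(r^2)$.

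(b) Observe at $w_0=w$ and put $h=\|\nabla f(w)\|$. If $h=0$ then $w=w^*$. Otherwise $h$ lies between two positive constant multiples of $r$. For $j=1,\dots,d$, apply Proposition \ref{prop:steer} at $w_{j-1}$ with $p=-he_j$. This reaches $w_j=w_{j-1}+he_j+O(r^2)$, where we observe again. The matrix $\hat H$ with columns $(\nabla f(w_j)-\nabla f(w_{j-1}))/h$ equals $\nabla^2f(w^*)+O(r)$. Hence $p=\hat H^{-1}\nabla f(w_d)=w_d-w^*+O(r^2)$, and a final sweep ends at $w^*+O(r^2)$. The round has $2d+2$ sweeps.

(c) Proceed as in (a), but replace $\alpha$ by a basic optimal solution $\alpha'$ of the linear program
\[
\min\ \sum_i\alpha_i'\qquad\text{subject to}\qquad\sum_i\alpha'_ig_i=\sum_i\alpha_ig_i,\quad\alpha'\ge0 .
\]
It has at most $d$ non-zero entries. It also satisfies the two estimates in \eqref{eq:steer}, so the conclusion of Proposition \ref{prop:steer} still holds. Since $\Sigma(w^*)\succ0$, we have $n\ge d$. Choose a set of exactly $d$ indices that contains the support of $\alpha'$, and end the round once each of them has appeared after the observation.

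By symmetry, the law of this waiting time does not depend on the chosen set, and its mean is $nh_d$. The lengths of the rounds are thus independent and identically distributed, with mean $n(h_n+h_d)$. The claim follows from the strong law of large numbers.
\end{proof}

\section{Proof of Theorem \ref{thm:interp}}\label{app:interp}

\begin{proof}
We may assume $\delta\le1/(3\sqrt n)$. Let $J(w)$ be the Jacobian of $\phi$. Fix a ball around $w^*$ on which $J$ is Lipschitz and $aI\preceq JJ^T\preceq bI$ with $a>0$. Put $R=\max(4,\,8n3^nb)/a$.

Consider a round that starts at $w$, with $\varepsilon=\|\phi(w)\|>0$ and $\min_i|\phi_i(w)|\ge\delta\varepsilon$. The first sweep uses step size $0$ and yields $\phi(w)$ and $K=J(w)J(w)^T$. For a constant $A$ fixed below, let $y=A\varepsilon^2(1,\dots,1)^T$, and initialize a vector $c=K^{-1}(\phi(w)-y)$. For small $\varepsilon$ we have $\|y\|\le\delta\varepsilon/2$. So initially $\|c\|\le2\varepsilon/a$ and $|(Kc)_j|\ge\delta\varepsilon/2$ for all $j$.

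A \emph{move of size $\beta$} on example $i$ is an SGD step of size $\beta/\phi_i(w^{(t)})$. It displaces the iterate by $-\beta\nabla\phi_i(w^{(t)})$, and we record it by subtracting $\beta$ from $c_i$. We will make $2n$ moves, each with $|\beta|\le2\cdot3^nR^n\varepsilon$. All other steps have size $0$. By Taylor's theorem, throughout the round,
\begin{equation}\label{eq:model}
\|\phi(w^{(t)})-Kc-y\|\le C_0\varepsilon^2,
\end{equation}
where $C_0>0$ does not depend on $A$. Set $A=2C_0$. Let $\pi(i)\in\{1,\dots,n\}$ be the rank of $i$ when the indices are ordered by first appearance in the third sweep. Put $R_i=R^{n+1-\pi(i)}\varepsilon$.

\emph{Second sweep.} At the first appearance of $i$, make a move with the sign of $(Kc)_i$ and with $|\beta|\in\{R_i,3R_i,\dots,3^nR_i\}$. The entry $(Kc)_j$ falls below half of its absolute value only if $\beta K_{ji}/(Kc)_j\in(\frac12,\frac32)$. For each $j$, this happens for at most one of the $n+1$ candidates. Choose a candidate for which it happens for no $j$. Then $|(Kc)_j|\ge2^{-n-1}\delta\varepsilon$ for all $j$ throughout the sweep. Since $R_i\ge4\varepsilon/a$, the sweep ends with
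\[
R_i/2\le|c_i|\le2\cdot3^nR_i\qquad\text{for all }i.
\]

\emph{Third sweep.} At the first appearance of $i$, make the move $\beta=c_i$. At that moment $c_j=0$ whenever $\pi(j)<\pi(i)$, so
\[
|(Kc)_i-K_{ii}c_i|\le nb\cdot2\cdot3^nR_i/R\le aR_i/4\le K_{ii}|c_i|/2 .
\]
Hence $(Kc)_i$ has the sign of $\beta$, and $|(Kc)_i|\ge aR_i/4\ge\varepsilon$.

At every move, then, $(Kc)_i$ has the sign of $\beta$ and absolute value at least $2^{-n-1}\delta\varepsilon$. By \eqref{eq:model}, it differs from $\phi_i(w^{(t)})$ by at most $3C_0\varepsilon^2$. So for small $\varepsilon$ each move is well defined, and its step size is positive and bounded by a constant.

The round ends with $c=0$, and \eqref{eq:model} places every $\phi_i$ in $[C_0\varepsilon^2,3C_0\varepsilon^2]$. Thus $\|\phi\|\le3\sqrt n\,C_0\varepsilon^2$ and $\min_i|\phi_i|\ge\|\phi\|/(3\sqrt n)$, so the next round can begin. The path length of a round is $O(\varepsilon)$. If $U$ is small enough, these lengths have a small sum. The iterates then stay in the ball and converge to a zero of $\phi$.
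\end{proof}

\section{Proofs of Theorems \ref{thm:lowgd} and \ref{thm:lowsgd}}\label{app:low}

Both proofs use the same construction in one variable. Fix a $C^\infty$ function $\psi$, supported in $(-1,1)$, with $\psi(x)=x$ for $|x|\le1/2$. Fix a large integer $k_0$. For $k\ge k_0$ put
\[
\rho_k=e^{-k2^k},\qquad\ell_k=e^{-2^k}\rho_k^2=e^{2^k}\rho_{k+1},\qquad\delta_k=e^{2^{k-1}}\rho_{k+1}.
\]
Let $\xi_{k,i}$, for $k\ge k_0$ and $1\le i\le n$, be independent and uniform on $[-\ell_k,\ell_k]$. Define
\[
z_{k_0}=0,\qquad z_{k+1}=z_k+\frac1n\sum_i\xi_{k,i},\qquad z=\lim_kz_k,\qquad I_k=[z_k-\rho_k,\,z_k+\rho_k],
\]
\[
P_i(x)=-\sum_{k\ge k_0}\xi_{k,i}\,\rho_k\,\psi\Big(\frac{x-z_k}{\rho_k}\Big).
\]
We have $I_{k+1}\subset I_k$ and $|z-z_k|\le2\ell_k\le\rho_k/4$. The $k$th term of $P_i$ and its first three derivatives are $O(e^{-2^k})$. So $P_i$ is $C^3$, and its $C^3$ norm tends to $0$ as $k_0\to\infty$, uniformly in $\xi$. Since $P_i'(z)=-\sum_k\xi_{k,i}$, the point $z$ is the minimizer of $\frac12x^2+\frac1n\sum_iP_i(x)$.

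\begin{lemma}\label{lem:hide}
Let $\Omega$ be a random element that is independent of $\xi$ and determines the indices $i_0,i_1,\dots$. Let each $x_t\in\R$ be a measurable function of $\Omega$ and of the values of $P_{i_s},P'_{i_s},P''_{i_s}$ at $x_s$ for $s<t$. Almost surely, the following holds for all large $k$, all $i$ and all $t\le k^2$. If no $s<t$ has both $i_s=i$ and $x_s\in I_k$, then $|x_t-z|>\delta_k$.
\end{lemma}

\begin{proof}
Fix $k$ and $i$. Delete the terms of level greater than $k$ from every $P_j$, and also delete the term of level $k$ from $P_i$. Let $x_t'$ be the points produced from these truncated functions with the same $\Omega$. They do not depend on $\xi_{k,i}$. Given all the other variables, $z_{k+1}$ is uniform on an interval of length $2\ell_k/n$. Hence
\[
\Pr\big(|x'_t-z_{k+1}|\le2\delta_k\text{ for some }t\le k^2\big)\le2n(k^2+1)e^{-2^{k-1}}.
\]
These probabilities are summable over $k$ and $i$. By the Borel--Cantelli lemma, almost surely none of the events occurs for large $k$. For such $k$, no $x'_t$ with $t\le k^2$ lies in $I_{k+1}$.

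Truncation changes $P_j$ only inside $I_{k+1}$ when $j\ne i$, and it changes $P_i$ only inside $I_k$. Under the hypothesis on $t$, induction on $s$ therefore gives $x_s=x'_s$ for all $s\le t$. So $|x_t-z|>2\delta_k-\rho_{k+1}/4>\delta_k$.
\end{proof}

For such a sequence $(x_t)$, let $S_k$ be the first time that it enters $I_k$, or $\infty$ if it never does. Then $S_k\le S_{k+1}$, and $|x_{S_k}-z|\le2\rho_k$ when $S_k$ is finite. Also, $|x_t-z|\le\rho_k/2$ implies $S_k\le t$.

\begin{proof}[Proof of Theorem \ref{thm:lowgd}]
Take independent copies $P^{[1]},\dots,P^{[d]}$ of the construction with $n=1$. Fix distinct $\lambda_1,\dots,\lambda_d\in(1/\kappa,1)$, and let
\[
f(w)=\sum_{j=1}^d\lambda_j\big(\tfrac12w_j^2+P^{[j]}(w_j)\big).
\]
For large $k_0$, the second derivative of the $j$th summand stays in a fixed interval $D_j\subset[1/\kappa,1]$, and the third derivative is at most $1$ in absolute value. We can take the $D_j$ to be at distance at least $\beta$ from each other, for some $\beta\in(0,1]$. So $f$ is $\kappa^{-1}$-strongly convex and lies in $\F(\kappa,d)$.

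By the mean value theorem,
\[
w_j^{(t+1)}-w_j^*=(1-\gamma^{(t)}\mu_{t,j})(w^{(t)}_j-w_j^*)\qquad\text{for some }\mu_{t,j}\in D_j .
\]
Say that step $t$ \emph{serves} coordinate $j$ if $|1-\gamma^{(t)}\mu_{t,j}|<\beta/4$. Such a step has $\gamma^{(t)}\ge3/4$. If it also served $j'\ne j$, we would have $\frac34\beta\le\gamma^{(t)}|\mu_{t,j}-\mu_{t,j'}|<\beta/2$, which is impossible. So each step serves at most one coordinate.

Fix $j$ and apply Lemma \ref{lem:hide} to $x_t=w_j^{(t)}$. Here $\Omega$ consists of the other summands and the randomness of the rule. Let $k$ be large and suppose that $S_{k+1}\le k^2$. The lemma gives $|x_{S_k}-z|>\delta_k$. If no step in $[S_k,S_{k+1})$ served $j$, we would have
\[
2\rho_{k+1}\ge|x_{S_{k+1}}-z|\ge(\beta/4)^{k^2}e^{2^{k-1}}\rho_{k+1},
\]
which is false for large $k$. So some step in $[S_k,S_{k+1})$ serves $j$.

Now let $t$ be large and put $K=\lfloor t/d\rfloor+\lceil\sqrt t\rceil+1$. Suppose that $\|w^{(t)}-w^*\|\le\rho_K/2$. Then $S_K\le t$ in every coordinate, and the previous paragraph applies to every $k$ with $\lceil\sqrt t\rceil\le k<K$. Each coordinate is therefore served at least $\lfloor t/d\rfloor+1$ times during the first $t$ steps. This requires more than $t$ steps, a contradiction. Hence
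\[
\|w^{(t)}-w^*\|>\tfrac12e^{-K2^K}\ge\exp\big(-2^{\,t/d+2\sqrt t}\big)
\]
for all large $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lowsgd}]
Since $n>d$, there are vectors $b_1,\dots,b_n$ that span $\R^d$ and sum to zero. Let
\[
f_i(w)=\tfrac12\|w\|^2+\langle b_i,w\rangle+P_i(w_1).
\]
For large $k_0$, each $f_i$ is strongly convex with Lipschitz Hessian, and $w^*=(z,0,\dots,0)$. As $k_0\to\infty$, the gradients $\nabla f_i(w^*)$ tend to $b_i$ uniformly in $\xi$. So $\Sigma(w^*)\succ0$ for large $k_0$.

Apply Lemma \ref{lem:hide} to $x_t=w_1^{(t)}$. Let $k$ be large and suppose that $S_{k+1}\le k^2$. Since $|x_{S_{k+1}}-z|\le2\rho_{k+1}<\delta_k$, the lemma shows that every component was queried inside $I_k$ before time $S_{k+1}$. Thus every index appears during $[S_k,S_{k+1})$, and so a sweep ends in this interval.

Let $t$ be large and put $K=N(t)+\lceil\sqrt t\rceil+1$. If $\|w^{(t)}-w^*\|\le\rho_K/2$, then $S_K\le t$. The intervals with $\lceil\sqrt t\rceil\le k<K$ then give $N(t)+1$ completed sweeps within the first $t$ indices, a contradiction. Since $N(t)\le t$, we conclude that
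\[
\|w^{(t)}-w^*\|>\tfrac12e^{-K2^K}\ge\exp\big(-2^{\,N(t)+2\sqrt t}\big)
\]
for all large $t$.
\end{proof}

\end{document}
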